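# A Short Proof of Linear Convergence for Non-convex Sparse Regularisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grasmair proved a linear convergence rate for Tikhonov regularisation on $\ell^2$ with a weighted, separable penalty that is lower semi-continuous, coercive, infinitely steep at zero, and subject to a lower bound on its difference quotients. His theorem assumes that the solution of minimal penalty is unique and sparse, and that the operator is injective on its support. We give a short, self-contained proof, based on one elementary comparison of the penalty with the $\ell^1$ norm. It needs no source elements, no variational inequality, and no Radon–Riesz property. It also yields the estimate in the $\ell^1$ norm, and for all parameters with $\delta^2/\alpha$ below any prescribed bound. The conditions on the difference quotients are taken in the two-sided form used in the original proof; two examples show that the theorem fails under a literal reading of their printed form.

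**MSC:** 65J20, 47A52.

**Keywords:** Tikhonov regularisation, sparsity, non-convex penalties, convergence rates.

## 1 Introduction

If the solution of an ill-posed equation

$$Ax=y$$

has only a few non-zero coefficients, it can often be recovered from noisy data with an error of the same order as the noise. A standard method, analysed in [2] for $1\le p\le 2$, is to minimise

$$\|Ax-y\|^2+\alpha\|x\|_p^p .$$

Convergence rates for convex penalties of this type can be found in [7, 9], and for non-convex ones in [1, 4, 12].

Grasmair [5] treated the more general functionals

$$\mathcal T_\alpha(x,y)=\|Ax-y\|^2+\alpha\sum_\lambda w_\lambda\phi(x_\lambda).$$

For a class of functions $\phi$ that includes $|t|^p$ with $0<p<1$, he obtained a linear rate when the solution of minimal penalty is unique and sparse and $A$ is injective on its support. His proof first develops the well-posedness theory of the method, up to convergence in norm, and then derives a variational inequality by duality.

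The purpose of this note is to show that both stages can be omitted. Apart from one lemma of a few lines, our proof uses only weak compactness in $\ell^2$, Fatou's Lemma, and the fact that an injective linear map on a finite-dimensional space is bounded below.

## 2 Overview of the Results

Throughout, $\Lambda$ is a countable set, $\ell^2=\ell^2(\Lambda)$, and $A$ is a bounded linear operator from $\ell^2$ into a Hilbert space $Y$. Given weights $w_\lambda>0$ and a function $\phi\colon\mathbb R\to[0,+\infty]$, we write

$$\mathcal R(x):=\sum_\lambda w_\lambda\phi(x_\lambda),\qquad \mathcal T_\alpha(x,y):=\|Ax-y\|^2+\alpha\mathcal R(x).$$

As usual, an *$\mathcal R$-minimising solution* of $Ax=y$ is a solution at which $\mathcal R$ is finite and minimal among all solutions. We work under the conditions of [5]:

- **C1** $\phi$ is lower semi-continuous and vanishes at $0$.
- **C2** $\phi(t)\to+\infty$ as $|t|\to\infty$.
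- **C3** For some $C>0$, $p\ge1$ and $q\in(0,+\infty]$ with $p-1=1/q$, the sequence $(w_\lambda^{-1})_\lambda$ lies in $\ell^q$, and $\phi(t)\ge C|t|^{2p}/(1+|t|^{2p})$ on $\mathbb R$.
- **C4** At each $t$ where $\phi$ is finite,
$$\liminf_{h\to0}\frac{\phi(t+h)-\phi(t)}{|h|}>-\infty .$$
Furthermore, $\phi(h)/|h|\to+\infty$ as $h\to0$.

From C3 we need only that

$$w:=\inf_\lambda w_\lambda>0\qquad\text{and}\qquad\inf_{|t|\ge\varepsilon}\phi(t)>0\quad\text{for every }\varepsilon>0. \tag{1}$$

Suppose that $x^\dagger$ is the only $\mathcal R$-minimising solution of $Ax=y$, that its support $\Omega$ is finite, and that $A$ is injective on $\ell^2(\Omega)$. Consider the worst-case error

$$H(\alpha,\delta):=\sup\bigl\{\|x-x^\dagger\|_{\ell^2}: x\text{ minimises }\mathcal T_\alpha(\cdot,y^\delta),\ \|y^\delta-y\|\le\delta\bigr\}.$$

The main theorem of [5], Theorem 5.1 there, provides constants $\beta_1,\beta_2>0$ such that

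$$H(\alpha,\delta)\le\frac{\beta_1\delta^2}{\alpha}+\beta_2\delta+\frac{\beta_2^2\alpha}{4\beta_1} \tag{2}$$

for all sufficiently small $\alpha$ and $\delta^2/\alpha$. Theorem 4.1 below contains this statement.

The proof in [5] obtains norm convergence of the regularised solutions from the Radon–Riesz property of $\mathcal R$, which is proved with the reverse Hölder inequality, and from the convergence theory in [11]. Norm convergence makes the coefficients outside $\Omega$ small. The rate then follows from a variational inequality, built from one source element for each sign pattern on $\Omega$.

We avoid these steps by two observations. First, weak convergence already controls the finitely many coefficients in $\Omega$. Comparison with $x^\dagger$ then shows that the *penalty* of the remaining coefficients is small, and by Lemma 3.1 their norm is negligible relative to this penalty. Second, if the rate failed, the residual and the noise would be negligible relative to the error as well. Injectivity would then make the error negligible relative to itself.

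Several ingredients are known. Splitting the error along $\Omega$ and using injectivity there goes back at least to [7]. The use of the steepness of $\phi$ at zero to control the coefficients outside $\Omega$ comes from [5] and from [8], which treats constrained $\ell^p$ regularisation. The identification of the weak limit is the standard argument, as in [11, Thm. 3.26]. Arguing by contradiction on the scale of the error is a familiar device in variational analysis; it is used for convex regularisation in finite dimensions in [10, Thm. 3.3]. Other approaches to non-convex rates are the generalised Bregman distances of [6] and, in finite dimensions, the sharp minima of [3]. The linear rates in [1, 4] require a range condition on the basis vectors. No result of these papers is used in our proofs.

One point about C4 needs care. The two properties stated above are the ones that the proof in [5] uses. The report prints the condition as

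$$D_+\phi(t)>-\infty,\quad D_-\phi(t)<+\infty,\quad D_+\phi(0)=+\infty,\quad D_-\phi(0)=-\infty,$$

and defines both $D_+$ and $D_-$ as lower limits of difference quotients. This is our C4 if $D_-$ is read as an *upper* limit. The two readings agree when $\phi$ is even or has left derivatives, finite or infinite. In general the lower limit is a slip, and (2) can fail if it is taken literally.

The following examples show this for each half of C4. Both have $\Lambda=\{1,2,\dots\}$, $Y=\ell^2$ and $w_\lambda=1$, and both satisfy C1–C3 and the literal form of C4. They are not needed for the proof.

**Example 2.1 (Steepness at Zero).** Let $\phi(t)=t^2$ at the points $t=-2^{-n}$, $n\ge1$, and $\phi(t)=t^2+\sqrt{|t|}$ elsewhere. Let $Ae_n=2^{-n}e_n$ and $x^\dagger=y=0$. Choose $\alpha=4^{-n}$, $\delta=2\alpha$ and $y^\delta=-\delta e_n$.

The functional $\|Ax-y^\delta\|^2+\alpha\|x\|_{\ell^2}^2$ is minimal at $-2^{-n}e_n$. It agrees with $\mathcal T_\alpha(\cdot,y^\delta)$ at this point and lies below it everywhere, so the point also minimises $\mathcal T_\alpha(\cdot,y^\delta)$. Hence $H(\alpha,2\alpha)\ge\sqrt\alpha$, whereas (2) would give $O(\alpha)$. ■

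**Example 2.2 (Descent on the Support).** Let $\phi(1-4^{-n})=1-2^{-n}$ for $n\ge1$, and $\phi(t)=\sqrt{|t|}$ elsewhere. Let $A=\mathrm{Id}$, $x^\dagger=y=y^\delta=e_1$ and $\alpha=2\cdot8^{-n}$.

The regularised solutions are the vectors $te_1$ for which $t$ minimises $(t-1)^2-\alpha(1-\phi(t))$. This expression equals $-16^{-n}$ at $1-4^{-n}$, so every minimiser satisfies $1-\phi(t)\ge2^{-n-1}$. Since $1-\phi(t)\le\sqrt{|1-t|}$ for all $t$, we obtain $H(\alpha,\alpha)\ge4^{-n-1}$, whereas (2) would give $O(8^{-n})$. ■

## 3 Properties of the Regularisation Functional

A single inequality provides both the coercivity of $\mathcal R$ and the control of the coefficients outside $\Omega$.

**Lemma 3.1 (Comparison with the $\ell^1$ Norm).** *Under C1–C4 there is a function $m\colon[0,\infty)\to[0,\infty)$ with $m(s)\to0$ as $s\to0$ such that*

$$\|x\|_{\ell^1}\le m(s)\,\mathcal R(x)\qquad\text{whenever }\mathcal R(x)\le s .$$

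*Proof.* Let $m(s)$ be the supremum of $|t|/(w\phi(t))$ over all $t\ne0$ with $w\phi(t)\le s$, and let $m(s)=0$ if there is no such $t$.

These $t$ form a bounded set by C2. The quotient is bounded near zero by C4, and on bounded sets away from zero by (1). Thus $m(s)<\infty$. As $s\to0$, these $t$ tend to zero uniformly by (1), and so $m(s)\to0$ by C4.

If $\mathcal R(x)\le s$, then $w\phi(x_\lambda)\le s$ for each $\lambda$, and hence $|x_\lambda|\le m(s)\,w_\lambda\phi(x_\lambda)$. Summing over $\lambda$ gives the claim. □

**Corollary 3.2 (Compactness).** *Under C1–C4, every sequence $(x^{(k)})$ on which $\mathcal R$ is bounded is bounded in $\ell^1$. It has a subsequence that converges weakly in $\ell^2$ to some $z$, and along this subsequence $\mathcal R(z)\le\liminf_k\mathcal R(x^{(k)})$.*

*Proof.* By Lemma 3.1 the sequence is bounded in $\ell^1$, hence in $\ell^2$, so a subsequence converges weakly. Weak convergence implies convergence of each coefficient, and the inequality follows from C1 and Fatou's Lemma. □

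**Remark 3.3.** Applied to a minimising sequence, Corollary 3.2 shows that $\mathcal T_\alpha(\cdot,y^\delta)$ attains its minimum, because the residual norm is weakly lower semi-continuous. Each minimiser satisfies $\alpha\mathcal R(x)\le\mathcal T_\alpha(0,y^\delta)=\|y^\delta\|^2$. Thus $H(\alpha,\delta)$ is the supremum of a non-empty bounded set. ■

## 4 Linear Convergence

**Theorem 4.1 (Linear Convergence).** *Let C1–C4 hold, and let $x^\dagger$ be the only $\mathcal R$-minimising solution of $Ax=y$. Suppose that the support $\Omega$ of $x^\dagger$ is finite and that $A$ is injective on $\ell^2(\Omega)$. Then for each $\rho>0$ there is $\beta>0$ such that*

$$\|x-x^\dagger\|_{\ell^1}\le\beta\Bigl(\alpha+\frac{\delta^2}{\alpha}\Bigr) \tag{3}$$

*whenever $\alpha>0$, $\delta^2\le\rho\alpha$, $\|y^\delta-y\|\le\delta$, and $x$ minimises $\mathcal T_\alpha(\cdot,y^\delta)$. In particular, (2) holds for all such $\alpha$ and $\delta$, with $\beta_1=\beta$ and $\beta_2=2\beta$.*

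*Proof.* Suppose that (3) fails for every $\beta$. Then there are parameters $\alpha_k$, $\delta_k$, data $y^{(k)}$ and minimisers $x^{(k)}$ as in the statement such that

$$d_k:=\|x^{(k)}-x^\dagger\|_{\ell^1}>k\Bigl(\alpha_k+\frac{\delta_k^2}{\alpha_k}\Bigr).$$

Since $2\delta_k\le\alpha_k+\delta_k^2/\alpha_k$, each of $\alpha_k$, $\delta_k$ and $\delta_k^2/\alpha_k$ is $o(d_k)$. Write $r_k:=\|Ax^{(k)}-y^{(k)}\|$. Comparing the minimiser $x^{(k)}$ with $x^\dagger$ gives

$$\frac{r_k^2}{\alpha_k}+\mathcal R(x^{(k)})\le\mathcal R(x^\dagger)+\frac{\delta_k^2}{\alpha_k}. \tag{4}$$

The right-hand side is at most $\mathcal R(x^\dagger)+\rho$. By Corollary 3.2, the sequence $(d_k)$ is bounded and, after passing to a subsequence, $x^{(k)}$ converges weakly to some $z$. As $(d_k)$ is bounded, $\alpha_k$, $\delta_k$ and $\delta_k^2/\alpha_k$ tend to zero. Now (4) shows that $r_k\to0$, so that $Az=y$, and also that $\mathcal R(z)\le\mathcal R(x^\dagger)$. By uniqueness, $z=x^\dagger$.

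Write $x^{(k)}-x^\dagger=u^{(k)}+v^{(k)}$, with $u^{(k)}$ supported in $\Omega$ and $v^{(k)}$ supported outside $\Omega$. Because $\Omega$ is finite, weak convergence gives $\|u^{(k)}\|_{\ell^1}\to0$. Condition C4, applied at the finitely many points $x^\dagger_\lambda$ with $\lambda\in\Omega$, therefore provides $L\ge0$ such that

$$\mathcal R(x^{(k)})=\mathcal R(x^\dagger+u^{(k)})+\mathcal R(v^{(k)})\ge\mathcal R(x^\dagger)-L\|u^{(k)}\|_{\ell^1}+\mathcal R(v^{(k)})$$

for large $k$. Inserting this into (4), we obtain

$$\frac{r_k^2}{\alpha_k}+\mathcal R(v^{(k)})\le s_k:=\frac{\delta_k^2}{\alpha_k}+L\|u^{(k)}\|_{\ell^1}. \tag{5}$$

Here $s_k\to0$ and $s_k=O(d_k)$. Hence, by (5) and Lemma 3.1,

$$r_k\le\sqrt{\alpha_ks_k}=o(d_k),\qquad\|v^{(k)}\|_{\ell^1}\le m(s_k)\,s_k=o(d_k).$$

It follows that

$$\|Au^{(k)}\|\le r_k+\delta_k+\|A\|\,\|v^{(k)}\|_{\ell^1}=o(d_k).$$

Since $A$ is injective on the finite-dimensional space $\ell^2(\Omega)$, also $\|u^{(k)}\|_{\ell^1}=o(d_k)$. Thus

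$$d_k=\|u^{(k)}\|_{\ell^1}+\|v^{(k)}\|_{\ell^1}=o(d_k),$$

which is impossible because $d_k>0$. This proves (3).

Finally, $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^1}$, and for $\beta_1=\beta$, $\beta_2=2\beta$ the right-hand side of (2) equals $\beta(\delta^2/\alpha+2\delta+\alpha)$. So (3) implies (2). □

**Remark 4.2 (Explicit Constants).** Although the proof is indirect, explicit constants are easy to recover. Choose $c>0$ and $L\ge0$ such that, on $\ell^2(\Omega)$, we have $\|u\|_{\ell^1}\le c\|Au\|$ for all $u$ and $\mathcal R(x^\dagger+u)\ge\mathcal R(x^\dagger)-L\|u\|_{\ell^1}$ for small $u$. Set $K:=c(1+L)$.

If $\alpha$ and $\delta^2/\alpha$ are small enough, then by (3) every minimiser $x=x^\dagger+u+v$ satisfies (5), with a right-hand side $s$ so small that $(1+K\|A\|)\,m(s)\le1$. With $r:=\|Ax-y^\delta\|$ we obtain

$$\begin{aligned}
\|x-x^\dagger\|_{\ell^1}&\le K\|Au\|-L\|u\|_{\ell^1}+\|v\|_{\ell^1}\le K(r+\delta)+\mathcal R(v)-L\|u\|_{\ell^1}\\
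&\le K(r+\delta)+\frac{\delta^2-r^2}{\alpha}\le\frac{\delta^2}{\alpha}+K\delta+\frac{K^2\alpha}{4}.
\end{aligned}$$

For small $\alpha$ and $\delta^2/\alpha$, the estimate (2) therefore holds with $\beta_1=1$ and $\beta_2=K$. As in [5], the smallness threshold is not explicit. ■

## 5 Summary

We have reproved the linear convergence rate of [5] under the hypotheses used there: conditions C1–C4, with C4 in its two-sided form, a unique and sparse $\mathcal R$-minimising solution, and injectivity of $A$ on its support. The proof compares a regularised solution once with $x^\dagger$, passes once to a weak limit, and uses that small values of $\mathcal R$ dominate the $\ell^1$ norm by an arbitrarily large factor. Norm convergence is a consequence of the argument and no longer a prerequisite. The estimate holds in $\ell^1$, and uniformly over all parameters for which $\delta^2/\alpha$ stays below a given bound.

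## References

[1] K. Bredies and D. A. Lorenz. Regularization with non-convex separable constraints. *Inverse Probl.*, 25(8):085011, 2009.

[2] I. Daubechies, M. Defrise, and C. De Mol. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Comm. Pure Appl. Math.*, 57(11):1413–1457, 2004.

[3] J. Fadili, T. T. A. Nghia, and T. T. T. Tran. Sharp, strong and unique minimizers for low complexity robust recovery. arXiv:2111.05444, 2021.

[4] M. Grasmair. Well-posedness and convergence rates for sparse regularization with sublinear $l^q$ penalty term. *Inverse Probl. Imaging*, 3(3):383–387, 2009.

[5] M. Grasmair. Non-convex sparse regularisation. NRN Report No. 86, National Research Network S92 "Industrial Geometry", May 2009. Journal version: *J. Math. Anal. Appl.*, 365(1):19–28, 2010. Numbering and comments in this note refer to the report.

[6] M. Grasmair. Generalized Bregman distances and convergence rates for non-convex regularization methods. *Inverse Probl.*, 26(11):115014, 2010.

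[7] M. Grasmair, M. Haltmeier, and O. Scherzer. Sparse regularization with $l^q$ penalty term. *Inverse Probl.*, 24(5):055020, 2008.

[8] M. Grasmair, M. Haltmeier, and O. Scherzer. The residual method for regularizing ill-posed problems. arXiv:0905.1187, 2009.

[9] D. A. Lorenz. Convergence rates and source conditions for Tikhonov regularization with sparsity constraints. *J. Inverse Ill-Posed Probl.*, 16(5):463–478, 2008.

[10] T. T. A. Nghia, H. N. Pham, and N. V. Vo. Stable recovery of regularized linear inverse problems. arXiv:2412.11313, 2024.

[11] O. Scherzer, M. Grasmair, H. Grossauer, M. Haltmeier, and F. Lenzen. *Variational Methods in Imaging*, volume 167 of *Applied Mathematical Sciences*. Springer, New York, 2009.

[12] C. A. Zarzer. On Tikhonov regularization with non-convex sparsity constraints. *Inverse Probl.*, 25:025006, 2009.
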